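\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\clock}{\mathit{clock}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Pass}{\mathsf{Pass}}
\newcommand{\Tour}{\mathsf{Tour}}
\newcommand{\Probe}{\mathsf{Probe}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\starts}{\operatorname{starts}}
\newcommand{\ends}{\operatorname{endpoints}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\mates}{\operatorname{mates}}

\title{Two Density Regimes of Offline Time-Independent\\ Multi-Agent Path Planning on Random Grid Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Offline time-independent multi-agent path planning (OTIMAPP) asks for fixed paths that bring all agents to their goals under every fair schedule.
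We study it on the obstacle-free $n\times n$ grid, $n$ even, with $\lfloor\rho n^2\rfloor$ agents whose starts and goals are uniformly random.
For every sufficiently small constant $\rho>0$, a polynomial-time algorithm finds, with high probability, a solution whose paths have length $O(n\log^6 n)$.
For every constant $\rho$ in an interval containing $[0.45,0.55]$, with high probability any solution, if one exists, sends a constant fraction of the agents over a constant fraction of the grid each, and no solution consists of simple paths.
The lower bound comes from a conservation law that holds for all solutions on all graphs.
\end{abstract}

\section{Introduction}
Robots that share a workspace do not keep to a timetable.
A timed plan is therefore usually executed with a runtime mechanism that enforces the intended order of events~\cite{ma,honig}.
Okumura, Bonnet, Tamura, and D\'efago~\cite{otimapp} proposed to do without this mechanism.
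In their problem, \emph{OTIMAPP}, each agent receives one path and advances, at its own pace, when the next vertex is vacant.
The paths must succeed however the agents are scheduled.

The proposal is motivated by large systems, so its value depends on how it scales.
Timed planning scales well: on an $n\times n$ grid, synchronized agents can reach their goals in $O(n)$ steps at any density~\cite{demaine}.
For OTIMAPP, Okumura et al.\ proved hardness results and gave two solvers, PP and DBS, which handled tens of agents in their experiments.
They left the gap to runtime-supported methods as future work.
This raises two questions.
Can time-independent paths serve a number of agents proportional to the size of the map?
Does the lack of timing force a cost that no solver can avoid?

We answer both questions affirmatively for uniformly random starts and goals on the obstacle-free $n\times n$ grid with $n$ even.
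The answers concern different values of the density $\rho$, and both hold with high probability.

\medskip\noindent
$\blacktriangleright$~\emph{Near half density, short solutions do not exist.}
Section~\ref{sec:analysis} proves a conservation law for vacant vertices, valid for every solution on every graph.
Section~\ref{sec:lower} applies it to constant densities $1-p_c<\rho<p_c$, where $p_c\approx0.593$ is the site percolation threshold of the square lattice.
In any solution, $\Omega(n^2)$ agents visit $\Omega(n^2)$ distinct vertices each.
The total path length is thus $\Omega(n^4)$, against $O(n^3)$ for timed plans.
Moreover, some agent must visit a single vertex more than $n/\log^3 n$ times, so there is no solution with simple paths.

\medskip\noindent
$\blacktriangleright$~\emph{At small constant density, short solutions exist and can be computed.}
Section~\ref{sec:solver} gives a polynomial-time solver whose paths have length $O(n\log^6 n)$, which is optimal up to the logarithmic factor.
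PP and DBS cannot reach this regime with any amount of computation, because the sufficient condition on which they rely cannot be met once the number of agents is much larger than $n^{8/5}$.
The new solver lets agents cross each other's goals and uses blocking to enforce a safe order of arrival.

\medskip
These results have limits.
They measure path length, the objective suggested in~\cite{otimapp}, and not execution time.
The density constant of the solver is very small and is not optimized.
We do not determine whether instances near half density have unrestricted solutions at all.
The probabilistic estimates and the grid construction are proved in the appendix, and related work is reviewed in Section~\ref{sec:related}.

\section{Problem Definition}
We use the model of~\cite{otimapp}.
An instance consists of a graph $G$ and $N$ agents with distinct starts $s_a$ and distinct goals $g_a$.
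A vertex may be both a start and a goal.
A \emph{path} $\pi_a$ is a walk from $s_a$ to $g_a$.
It may repeat vertices, and it is \emph{simple} if it does not.

A configuration gives each agent an index $\clock_a$, initially $1$, and places the agent on $\pi_a[\clock_a]$.
The agent is \emph{finished} when this is the last index of its path.
An unfinished agent may \emph{move}, increasing its index by one, when its next vertex is vacant.
An \emph{execution} is a finite sequence of moves from the initial configuration, and the configuration it produces is \emph{reachable}.
A schedule activates agents one at a time, and an activated agent moves if it may.
The paths form a \emph{solution} if all agents finish under every \emph{fair} schedule, that is, one that activates each agent infinitely often.

The \emph{remaining path} of $a$ is the suffix of $\pi_a$ from index $\clock_a$.

\begin{proposition}[solution condition; {\cite[Thm.~3.5]{otimapp}}]\label{prop:condition}
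A set of paths is a solution if and only if every reachable configuration satisfies the following.
\begin{itemize}
\item[(D1)] There is no cyclic deadlock, that is, no cyclic sequence of unfinished agents in which the next vertex of each is occupied by the following one.
\item[(D2)] The goal of a finished agent is not on the remaining path of another agent.
\end{itemize}
\end{proposition}
The original statement requires (D2) only for the next vertex of the other agent.
The form above is also necessary, since an agent whose remaining path contains a finished agent can never finish.

\paragraph{Other notations}
$S$ and $T$ are the sets of starts and goals.
Starts and goals are both called \emph{endpoints}, and a vertex in $S\cap T$ counts as two endpoints.
A \emph{non-start} is a vertex outside $S$.
$V(\pi)$ is the vertex set of $\pi$.
Logarithms are natural.

\paragraph{Random instances}
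In a \emph{random instance}, $G$ is the four-connected $n\times n$ grid with $n$ even, and the start and goal functions are independent, uniformly random injections.
It has \emph{density} $\rho$ if $N=\lfloor\rho n^2\rfloor$.
An event holds \emph{with high probability (w.h.p.)} if its probability tends to $1$ as $n\to\infty$.
Unlike the experiments in~\cite{otimapp}, we do not condition on each agent having a path that avoids the other goals.

\section{Solution Analysis}\label{sec:analysis}
An agent can be made to wait only by being blocked.
This section shows what blocking can enforce and what it costs.
The graph $G$ is arbitrary.

\subsection{Trailing}
\begin{definition}[trailing]
Let distinct agents $a$ and $b$ have a common stretch, meaning $\pi_b[t+i]=\pi_a[t'+i]$ for $0\le i\le k$.
We say that $b$ \emph{trails} $a$ on this stretch if $\clock_b\ge t$ implies $\clock_a\ge t'$ in every reachable configuration.
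\end{definition}
The condition is automatic when $t'=1$, that is, when the stretch is an initial part of $\pi_a$.

\begin{lemma}[no overtaking]\label{lem:trail}
If $b$ trails $a$, then for $0\le i\le k$, $\clock_b\ge t+i$ implies $\clock_a>t'+i$ in every reachable configuration.
\end{lemma}
\begin{proof}
Use induction on $i$, and consider a moment of an execution at which $\clock_b=t+i$.
By the definition if $i=0$, and by induction otherwise, $\clock_a\ge t'+i$.
Equality would put both agents on one vertex.
Indices never decrease, so the strict inequality persists.
\end{proof}

\subsection{A Conservation Law}
Fix a solution, a reachable configuration, and an unfinished agent $a_0$.
Let $a_{i+1}$ be the agent on the next vertex of $a_i$, until we reach an agent $a_k$ whose next vertex is vacant.
By (D1) and (D2), these agents are distinct and unfinished, so the process ends.
To \emph{push} $a_0$ is to move $a_k,a_{k-1},\dots,a_0$ in this order.
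A push has three properties:
\begin{itemize}
\item it moves $a_0$ once and every other agent at most once;
\item it turns exactly one vacant vertex into an occupied one;
\item every vertex left by an agent other than $a_0$ is immediately entered again.
\end{itemize}

\begin{definition}[tail and parent]
The \emph{tail} of agent $a$ is the longest suffix of $\pi_a$ that contains no goal of another agent.
If the tail is not all of $\pi_a$, it is immediately preceded by the goal of another agent, called the \emph{parent} of $a$.
\end{definition}
By (D2), once the parent of $a$ is finished, $a$ is in its tail.

\begin{definition}[anchored and closed sets]
A set $\Gamma$ of agents is \emph{anchored} at $z\in\Gamma$ if, from every member, following parents leads to $z$ without leaving $\Gamma$.
It is \emph{closed} if, in addition, $z$ has no parent or its parent belongs to $\Gamma$.
We write $U(\Gamma)$ for the set of vertices on the paths of the members, and $Q(\Gamma)$ for the set of vertices on their tails.
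\end{definition}
Each tail begins next to the goal of the parent, if there is one.
Hence for anchored $\Gamma$, the sets $Q(\Gamma)\subseteq U(\Gamma)$ are connected, and $Q(\Gamma)$ contains exactly $|\Gamma|$ goals.

\begin{theorem}[conservation law]\label{thm:conservation}
In any solution, a set $\Gamma$ anchored at $z$ satisfies
\[
|U(\Gamma)\setminus S|\le |Q(\Gamma)|+|V(\pi_z)|.
\]
If $\Gamma$ is closed, then $|U(\Gamma)\setminus S|\le|Q(\Gamma)|$.
\end{theorem}
\begin{proof}
List $\Gamma$ with $z$ first and every other member after its parent.
In this order, push each member until it is finished.
Every member other than $z$ is already in its tail when its turn comes.

Let $U'$ be the set of vertices that are occupied at some time in this execution, and let $Y\subseteq U'$ consist of those that are vacant at the end.
Then $U'\supseteq S\cup U(\Gamma)$.
Exactly $N$ vertices are occupied at the beginning and at the end, so
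\[
|U(\Gamma)\setminus S|\le|U'|-N=|Y|.
\]
By the third property of a push, the last departure from a vertex of $Y$ was made by the agent being pushed.
Hence $Y\subseteq Q(\Gamma)\cup V(\pi_z)$, which gives the first bound.

Now let $\Gamma$ be closed.
We show that $Y\subseteq Q(\Gamma)$.
If $z$ has no parent, this follows from $V(\pi_z)\subseteq Q(\Gamma)$.
Otherwise let $p\in\Gamma$ be the parent of $z$, and suppose that $u\in Y\setminus Q(\Gamma)$.
The last departure from $u$ was made by $z$ before it reached its tail, and nobody entered $u$ afterwards.
Delete this move and all later moves of $z$.
Every other move is still allowed, because its target was vacant in the original execution and, after the first deletion, is different from $u$.
In the new execution $p$ finishes while $g_p$ is on the remaining path of $z$.
This contradicts (D2).
\end{proof}

\section{Lower Bounds near Half Density}\label{sec:lower}
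Let $p_c$ be the critical probability of site percolation on $\mathbb Z^2$.
It is at least $0.556$~\cite{berg}, so the interval in the next theorem contains $[0.45,0.55]$.

\begin{theorem}[no short solutions]\label{thm:lower}
Fix $\rho$ with $1-p_c<\rho<p_c$.
There is $\varepsilon>0$ such that, w.h.p., every solution of a random instance of density $\rho$ has both of the following properties.
\begin{enumerate}
\item[(1)] At least $\varepsilon n^2$ agents visit at least $\varepsilon n^2$ distinct vertices each.
\item[(2)] Some agent visits a single vertex more than $n/\log^3 n$ times.
\end{enumerate}
\end{theorem}

At these densities neither the starts nor the goal-free vertices percolate.
Tails are therefore confined to small regions, whereas long paths meet many non-starts.
The following two lemmas, proved in Appendix~\ref{app:lower} for the same range of $\rho$, supply what is needed.

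\begin{lemma}[mixed regions]\label{lem:mixed}
There are constants $0<\gamma\le1$ and $C\ge1$ such that, w.h.p., every connected vertex set $X$ with $|X|\ge C\log n$ contains at least $\gamma|X|$ goals and at least $\gamma|X|$ non-starts.
\end{lemma}
In particular, a connected set with at most $j$ goals, or with at most $j$ non-starts, has at most $\max\{C\log n,\,j/\gamma\}$ vertices.

\begin{lemma}[scattered endpoints]\label{lem:scatter}
For every integer $\kappa\ge1$ there is $\varepsilon>0$ such that the following holds w.h.p.
For all $m$ with $\log n\le m\le\varepsilon n^2$, every connected set that contains both endpoints of $m$ agents has more than $\kappa m$ vertices.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\kappa=\lceil2/\gamma^2\rceil$ and the corresponding $\varepsilon$, and put $m_0=\lceil C\log n\rceil$ and $M=\lfloor\varepsilon n^2\rfloor$.
Assume the conclusions of both lemmas.
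Assume also that $\dist(s_1,g_1)\ge\sqrt n$, which holds w.h.p.
Fix any solution.

\medskip\noindent
\emph{A. Anchored sets of intermediate size.}
Let $\Gamma$ be anchored with $m=|\Gamma|\in[m_0,M]$.
Lemma~\ref{lem:mixed} gives $|Q(\Gamma)|\le m/\gamma$.
Lemma~\ref{lem:scatter} gives $|U(\Gamma)|>\kappa m$, and so $|U(\Gamma)\setminus S|>2m/\gamma$ by Lemma~\ref{lem:mixed}.
Therefore
\begin{equation}\label{eq:excess}
|U(\Gamma)\setminus S|-|Q(\Gamma)|>m .
\end{equation}
By Theorem~\ref{thm:conservation}, no closed set has its size in $[m_0,M]$.

\medskip\noindent
\emph{B. The parent relation has a cycle with more than $M$ agents.}
Draw an arc from each agent to its parent, and let $\Gamma^*$ be the weakly connected component of agent $1$.
It consists of trees directed towards a \emph{kernel}, which is either a cycle or one agent without a parent.
Starting from the kernel, add agents one at a time, each after its parent.
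This produces closed sets of every size between that of the kernel and $|\Gamma^*|$.

Suppose that $|\Gamma^*|<m_0$.
Then $|Q(\Gamma^*)|\le m_0/\gamma$, so Theorem~\ref{thm:conservation} and Lemma~\ref{lem:mixed} give $|U(\Gamma^*)|\le m_0/\gamma^2$.
This is impossible because $U(\Gamma^*)$ contains $V(\pi_1)$.
Thus $|\Gamma^*|\ge m_0$.
By Part~A the kernel has more than $M$ agents, and so it is a cycle, which we call $\mathcal C$.

\medskip\noindent
\emph{C. Every agent of $\mathcal C$ visits many vertices.}
An agent $z\in\mathcal C$ and its $M-1$ predecessors on the cycle form a set anchored at $z$.
Theorem~\ref{thm:conservation} and \eqref{eq:excess} give $|V(\pi_z)|>M$.
This proves (1).

\medskip\noindent
\emph{D. Some agent repeats a vertex many times.}
Suppose that no agent visits a vertex more than $\mu=n/\log^3n$ times.
Let $t_a$ be the number of moves that $a$ needs to reach its tail, and $x_a$ the number of moves within the tail.
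A tail contains one goal and hence at most $C\log n$ distinct vertices, so $x_a\le\mu C\log n$.

Let $y\in\mathcal C$ have parent $p$.
From the initial configuration, push $p$ until it is finished.
This takes $t_p+x_p$ pushes, after which $y$ has moved at least $t_y\ge1$ times.
If the first push that moves $y$ is push number $j_y$, then
\[
t_p+x_p\ge (j_y-1)+t_y .
\]
When we sum over the cycle, the terms $t_a$ cancel, and we obtain
\[
\sum_{y\in\mathcal C}(j_y-1)\le\sum_{a\in\mathcal C}x_a\le|\mathcal C|\,\mu C\log n .
\]
The vertices left or entered in the first $j_y$ pushes form a connected set.
It contains $s_p$, $s_y$, and at most $j_y$ non-starts.
Hence $\dist(s_p,s_y)\le C\log n+j_y/\gamma$.
Also $\dist(g_p,g_y)\le C\log n$, because the tail of $y$ begins next to $g_p$.

It follows that at least $|\mathcal C|/2\ge\varepsilon n^2/2$ ordered pairs of distinct agents have their starts within distance $C'\mu\log n$ and their goals within distance $C\log n$, where $C'$ depends only on $\rho$.
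The number of such pairs depends only on the instance, and its expectation is at most
\[
N^2\cdot O\!\left(\frac{\mu^2\log^2n}{n^2}\right)\cdot O\!\left(\frac{\log^2n}{n^2}\right)=O\!\left(\frac{n^2}{\log^2n}\right).
\]
By Markov's inequality it is below $\varepsilon n^2/2$ w.h.p., which proves (2).
\end{proof}

\section{A Solver for Small Constant Density}\label{sec:solver}
PP and DBS return only solutions that satisfy the \emph{relaxed condition} of~\cite[Thm.~5.1]{otimapp}.
This condition forbids a path to contain the goal of another agent, except at the vertex where the path starts.

\begin{proposition}[limit of the relaxed condition]
If $N/n^{8/5}\to\infty$, then w.h.p.\ no set of paths for a random instance satisfies the relaxed condition.
\end{proposition}
\begin{proof}
Choose $\Theta(n^2)$ disjoint crosses, each consisting of a vertex and its four neighbors.
The expected number of crosses contained in $T$ is $\Theta(N^5/n^8)\to\infty$, and the events for different crosses are negatively correlated.
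By Chebyshev's inequality, some cross is contained in $T$ w.h.p.
Take the first one.
The agent whose goal is its center starts outside it w.h.p., and must then pass through one of the four other goals.
\end{proof}

At constant density, then, agents must cross the goals of others, and the owners of those goals must be made to wait.
An owner can wait for another agent by trailing it from its start.
That start may itself be surrounded by goals, however, and crossing them would force further owners to wait.
We stop this propagation by having a few agents with uncomplicated endpoints do the crossing for everyone else.

\subsection{Road Systems}
\begin{definition}[road system]\label{def:road}
A \emph{road system} consists of the following.
\begin{itemize}
\item A digraph $R$, whose arcs are edges of $G$ and whose vertices carry no endpoints, with a \emph{root} $r$.
\item Disjoint vertex sets of $R$, called \emph{buffers}, such that every directed cycle of $R$ contains all vertices of some buffer.
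\item Simple paths of $G$, called \emph{sidings}, that are disjoint from $R$ and from each other and together contain all endpoints.
\item For each siding $\sigma=(v_1,\dots,v_\ell)$, a directed cycle of $R$ through $r$, called its \emph{lap}, and an arc $(u,w)$ of the lap such that $u$ is adjacent to $v_1$ and $v_\ell$ to $w$.
The lap meets exactly one buffer, to which we say that $\sigma$ \emph{belongs}.
\end{itemize}
\end{definition}

Let $\sigma(v)$ be the siding that contains $v$, and let $k(\sigma)$ be the number of endpoints on $\sigma$.
A siding is \emph{shared} if $k(\sigma)\ge2$.
An agent is \emph{free} if neither of its endpoints is on a shared siding.

For a buffer $\beta$, consider the sidings that belong to it.
Let $\starts(\beta)$ and $\ends(\beta)$ count the starts and the endpoints on them, and let $\len(\beta)$ count the vertices of the shared ones.
Let $\mates(\beta)$ be the sum of $k(\sigma(g_a))-1$ over the agents $a$ that start on them.
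The road system is \emph{adequate} if every buffer satisfies
\begin{align}
2\len(\beta)+\mates(\beta)&\le\starts(\beta),\label{eq:supply}\\
\ends(\beta)+\len(\beta)+\mates(\beta)&<|\beta|.\label{eq:load}
\end{align}

\subsection{Planning with Probes}
Suppose that an adequate road system is given.
Let $\Pass(\sigma)$ be the lap of $\sigma$, read as a walk from $r$ to $r$, and let $\Tour(\sigma)$ be the same walk with $\sigma$ inserted between $u$ and $w$.
Let $\Out(a)$ be the suffix of $\Tour(\sigma(s_a))$ from $s_a$, and $\In(a)$ the prefix of $\Tour(\sigma(g_a))$ up to $g_a$.
These walks are concatenated at $r$.
The solver has three steps.

\medskip\noindent
$\blacktriangleright$~\emph{Helpers.}
To each shared siding $\sigma=(v_1,\dots,v_\ell)$ assign $\ell$ free agents $h_1,\dots,h_\ell$, its \emph{helpers}.
Their start sidings $\tau_1,\dots,\tau_\ell$ must belong to the same buffer $\beta$ as $\sigma$, and no agent is used twice.
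This is possible by \eqref{eq:supply}, because at least $\starts(\beta)-\len(\beta)-\mates(\beta)\ge\len(\beta)$ free agents start on the sidings of $\beta$.
Set
\[
\pi_{h_j}=\Out(h_j)\,\Tour(\tau_{j-1})\cdots\Tour(\tau_1)\,\Tour(\sigma)\,\In(h_j).
\]

\noindent
$\blacktriangleright$~\emph{Probes.}
For a shared siding as above, define
\[
\Probe(\sigma)=\Tour(\tau_\ell)\cdots\Tour(\tau_1)\,\Pass(\sigma).
\]
For an unshared siding that contains a start, define $\Probe(\sigma)=\Tour(\sigma)$.
No probe contains a goal.

\medskip\noindent
$\blacktriangleright$~\emph{Other agents.}
A non-helper $a$ whose goal siding is unshared receives $\Out(a)\,\In(a)$.
For a shared siding $\sigma$, list the agents with goals on it as $a_1,a_2,\dots$, beginning with the goal closest to $v_\ell$ and proceeding towards $v_1$.
Set
\[
J_1=\Probe(\sigma),\qquad J_{j+1}=\Probe(\sigma(s_{a_j}))\,J_j,\qquad \pi_{a_j}=\Out(a_j)\,J_j\,\In(a_j).
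\]

The probe of a shared siding lets an agent wait for those that start there without entering the siding itself.

\begin{lemma}[probe]\label{lem:probe}
Once an agent $b$ has completed one of its probes $\Probe(\sigma)$, every agent $a$ that starts on $\sigma$ has completed $\Out(a)$.
If $\sigma$ is shared, every helper of $\sigma$ has also reached $v_1$.
\end{lemma}
\begin{proof}
For $a=b$ the first claim holds because $\Out(b)$ precedes all probes, so let $a\ne b$.
We use Lemma~\ref{lem:trail} throughout.
If $\sigma$ is unshared, then $\Out(a)$ is a suffix of the probe, and $b$ trails $a$ on it.

Let $\sigma$ be shared.
The path of $h_{j+1}$ contains the initial part of $\pi_{h_j}$ up to the end of $\Tour(\sigma)$, so $h_{j+1}$ trails $h_j$ there.
Likewise, $b$ trails $h_\ell$ up to the vertex $u$ of $\Tour(\sigma)$.
When $b$ reaches $u$ in $\Pass(\sigma)$, therefore, $h_\ell$ has reached $v_1$.
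Then $h_{\ell-1}$ has reached $v_2$, and so on, and $h_1$ has reached $v_\ell$.
Since $h_1$ trails $a$ from $s_a$ to $v_\ell$, agent $a$ has reached $w$.
Consequently $b$ trails $a$ from $w$ to $r$, which is the rest of $\Out(a)$.
\end{proof}

\begin{theorem}[correctness]\label{thm:correct}
For an adequate road system on any graph, these paths form a solution.
If all sidings have at most $\Lambda$ vertices, each path consists of $O(\Lambda^2)$ whole or partial tours and passes.
\end{theorem}
\begin{proof}
A probe has at most $\Lambda+1$ parts and a path has at most $\Lambda$ probes, which gives the bound.
We verify Proposition~\ref{prop:condition}.

\medskip\noindent
\emph{A. Condition (D1).}
Consider an agent that visits a buffer $\beta$.
For some siding $\sigma$ of $\beta$, it has an endpoint on $\sigma$, or it is a helper of $\sigma$, or it shares its goal siding with another agent that starts on $\sigma$.
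The walks $\Tour(\tau_j)$ add no further cases, since $\tau_j$ belongs to the same buffer as the siding being helped.
By \eqref{eq:load}, fewer than $|\beta|$ agents ever visit $\beta$.

In a cyclic deadlock, agents occupy every vertex of a directed cycle made of arcs of $R$ and complete traversals $u,v_1,\dots,v_\ell,w$ of sidings.
Replacing each traversal by its arc $(u,w)$ gives a fully occupied directed cycle of $R$.
Some buffer is then fully occupied, which is impossible.

\medskip\noindent
\emph{B. Condition (D2).}
An unshared siding that contains a goal is entered only by the owner of that goal.
So let $\sigma$ be shared, and suppose that its agent $a_j$ is finished.
Other agents can visit $g_{a_j}$ in three ways, and we show that all these visits are over.
\begin{itemize}
\item \emph{In $\Out(a)$, where $a$ starts on $\sigma$.}
The walk $J_j$ ends with $\Probe(\sigma)$, so $\Out(a)$ is complete by Lemma~\ref{lem:probe}.
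\item \emph{In the walk $\Tour(\sigma)$ of a helper.}
By the same lemma, the helper has reached $v_1$ when $a_j$ begins $\In(a_j)$.
Hence $a_j$ trails it from $v_1$ to $g_{a_j}$.
\item \emph{In $\In(a_i)$ with $i<j$.}
By Lemma~\ref{lem:probe}, $a_{i+1}$ cannot begin $J_i$ before $a_i$ does.
So $a_{i+1}$ trails $a_i$ on the stretch $J_i\,\In(a_{i+1})$.
By induction, when $a_j$ reaches $v_1$ in $\In(a_j)$, each $a_i$ with $i<j$ has reached $v_1$ in $\In(a_i)$.
Hence $a_j$ trails $a_i$ from $v_1$ to $g_{a_j}$.
\end{itemize}
In the last two cases Lemma~\ref{lem:trail} shows that the other agent has gone past $g_{a_j}$.
\end{proof}

\subsection{Road Systems on Random Grid Instances}
\begin{theorem}[short solutions]\label{thm:upper}
There is $\rho_0>0$ such that, for every fixed $0<\rho\le\rho_0$, a polynomial-time algorithm solves a random instance of density $\rho$ w.h.p.
Each path of the solution has length $O(n\log^6n)$ and visits each vertex $O(\log^4n)$ times.
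\end{theorem}
\begin{proof}
Appendix~\ref{app:road} constructs, w.h.p.\ and in polynomial time, an adequate road system whose laps have length $O(n\log^2n)$ and whose sidings have $O(\log^2n)$ vertices.
Apply Theorem~\ref{thm:correct}.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} also give a change in feasibility if each agent may visit each vertex at most $\sqrt n$ times.
Under this restriction, the probability that a solution exists tends to $1$ for $0<\rho\le\rho_0$ and to $0$ for $1-p_c<\rho<p_c$.

\section{Related Work}\label{sec:related}
The model, its two kinds of deadlock, and the relaxed condition are due to Okumura et al.~\cite{otimapp,journal}.
Their appendix contains a two-agent example in which one agent repeats the route of another to force the order of arrival.
Trailing develops that observation.
We are not aware of an earlier guarantee for random OTIMAPP instances of constant density, or of an earlier lower bound of the kind in Theorem~\ref{thm:lower}.

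For \emph{timed} planning on obstacle-free grids, where agents move simultaneously and may rotate along full cycles, Demaine et al.~\cite{demaine} obtain constant stretch at every density.
Guo and Yu~\cite{guo} obtain makespan asymptotically within a factor $1.5$ of the optimum on random instances of density up to one half.
Abrahamsen et al.~\cite{abrahamsen} study whether \emph{some} schedule completes given paths.
Gimbert et al.~\cite{gimbert} study the synthesis of deadlock-free processes that share locks, where blocking also serves as a means of communication.

Several of our tools have known origins.
A push resembles priority inheritance in PIBT~\cite{pibt}, although we use it as an adversarial schedule.
Avoiding deadlock through acyclic dependencies goes back at least to Dally and Seitz~\cite{dally}, and keeping a ring from filling up is the idea of bubble flow control~\cite{carrion}.
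The cycles in Appendix~\ref{app:road} come from spanning-tree coverage~\cite{gabriely}.
Lemma~\ref{lem:mixed} is a standard type of percolation estimate (compare~\cite{lee}), and Lemma~\ref{lem:core} uses the standard connectivity of boundaries (see~\cite{timar}).

\section{Conclusion}
On random instances of the obstacle-free grid, time-independent paths can serve a small constant density of agents with a polylogarithmic loss in path length.
Near half density, any solution loses a factor $\Omega(n)$.
Three questions remain open: what happens for $\rho_0<\rho\le1-p_c$ and for $\rho\ge p_c$, whether unrestricted solutions exist near half density, and whether short paths can be combined with short execution time.
Our solver does not achieve the last of these, since it sends all agents through one vertex.

\appendix
\section*{Appendix}
We use two standard facts.
First, in a graph of maximum degree $\Delta$, at most $(e\Delta)^j$ connected sets of $j$ vertices contain a given vertex.
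Second, consider the \emph{product model}, in which each vertex joins $S$ with probability $\rho$ and joins $T$ with probability $\rho$, all independently.
The event $|S|=|T|=N$ has probability $\Theta(n^{-2})$, and conditioning on it gives the distribution of $(S,T)$ in a random instance.
So a property of $(S,T)$ that fails with probability $O(n^{-3})$ in the product model holds w.h.p.

\section{Proofs for the Lower Bounds}\label{app:lower}
\begin{proof}[Proof of Lemma~\ref{lem:mixed}]
For site percolation on $\mathbb Z^2$ with parameter $p'<p_c$, there is $c>0$ such that the open cluster of a given vertex has at least $j$ vertices with probability at most $e^{-cj}$, for all $j\ge1$~\cite{antunovic}.

Work in the product model, and call the starts \emph{open} and the other vertices \emph{closed}.
Vertices are open with probability $p=\rho<p_c$.
Choose $p<p'<p_c$, and open each closed vertex independently with probability $\eta=(p'-p)/(1-p)$.
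The result is percolation with parameter $p'$.

Suppose that a given vertex originally lies in a connected set of $j$ vertices of which fewer than $\gamma j$ are closed.
This set becomes entirely open with conditional probability at least $\eta^{\gamma j}$.
The supposition therefore has probability at most $e^{-cj}\eta^{-\gamma j}$, which is at most $e^{-cj/2}$ for small $\gamma$.
The sum over all vertices and all $j\ge C\log n$ is $O(n^{-3})$ for large $C$.
This proves the claim about non-starts.
For the claim about goals, call the vertices outside $T$ open and use $p=1-\rho<p_c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scatter}]
Take $\varepsilon\le1/\kappa$.
A counterexample can then be enlarged to a connected set of exactly $\kappa m$ vertices.
There are at most $n^2(4e)^{\kappa m}$ such sets and at most $(en^2/m)^m$ choices of $m$ agents.
The $2m$ endpoints lie in the set with probability at most $(\kappa m/n^2)^{2m}$.
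The product of these numbers is
\[
n^2\left((4e)^\kappa\,e\kappa^2\,\frac{m}{n^2}\right)^m\le n^2e^{-3m}
\]
for small $\varepsilon$.
The sum over $m\ge\log n$ is $O(1/n)$.
\end{proof}

\section{Construction of the Road System}\label{app:road}
Here $\rho$ is a sufficiently small positive constant and $n$ is large.
The constants hidden in $O(\rho)$ and $O(\rho^2)$ are absolute.
Put $\lambda=\lceil\log n\rceil$ and $H=\lambda^2$.

\subsection{Layout and Random Estimates}
Partition the grid into $2\times2$ \emph{blocks}.
Let $P_W$ and $P_E$ be the westernmost and easternmost $H$ columns of blocks.
Cut the region between them into an odd number of horizontal strips, each between $H$ and $2H$ blocks high.
From north to south, name them $P_N,B_1,F_1,\dots,B_q,F_q$.

The \emph{zone} $Z_i$ is $B_i\cup F_i$, except that $Z_1$ also includes $P_W$, $P_E$, and $P_N$.
Sizes of zones and strips are counted in vertices.
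Thus $|Z_i|=\Theta(n\lambda^2)$ and $|Z_i|\le9|B_i|$.

A block is \emph{bad} if it contains an endpoint, and \emph{good} otherwise.
Blocks are \emph{adjacent} if they share a side, and they \emph{touch} if they share a side or a corner.
Connectivity refers to adjacency unless stated otherwise.
A \emph{cluster} $K$ is a maximal set of bad blocks connected by touching, and $|K|$ is its number of blocks.
Its \emph{box} is the smallest rectangle of blocks containing it, which has at most $4|K|^2$ vertices.
A block is \emph{clear} if it lies in no box.
A cluster is \emph{crowded} if it contains at least two endpoints, so any other cluster is a single block with one endpoint.

\begin{lemma}[typical instances]\label{lem:typical}
The following hold w.h.p.
\begin{itemize}
\item[(a)] Every cluster has at most $\lambda$ blocks.
\item[(b)] Every $2\times H$ or $H\times2$ rectangle of blocks contains a $2\times2$ square of clear blocks.
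\item[(c)] Every zone $Z$ has between $\rho|Z|/2$ and $2\rho|Z|$ starts, and at most $2\rho|Z|$ goals.
\item[(d)] For every zone $Z$, the sum $W(Z)$ of $|K|^4$ over the crowded clusters that meet $Z$ is $O(\rho^2)|Z|$.
\end{itemize}
\end{lemma}
\begin{proof}
In the product model a block is bad with probability at most $8\rho$.
So a given block lies in a set of $j$ bad blocks connected by touching with probability at most $(8e\cdot8\rho)^j\le(200\rho)^j$.
A union bound gives (a), and Chernoff's bound gives (c).

For (b), call a square \emph{spoiled} if it meets the bounding rectangle of such a set with $j\le\lambda$.
This has probability at most $\sum_{j\ge1}4j^2(200\rho)^j\le e^{-30}$, and it depends only on the blocks within $\ell_\infty$-distance $\lambda-1$ of the square.
Each rectangle in (b) contains $\lfloor\lambda/2\rfloor$ squares at spacing $2\lambda$.
They are spoiled independently, so all are spoiled with probability $O(n^{-15})$.
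Under (a), an unspoiled square is clear.

For (d), we may by (a) restrict the sum to clusters with at most $\lambda$ blocks.
A block has two or more endpoints with probability $O(\rho^2)$, so the restricted sum has expectation at most
\[
|Z|\Big(O(\rho^2)+\sum_{j\ge2}j^4(200\rho)^j\Big)=O(\rho^2)|Z|.
\]
It depends only on the $O(|Z|)$ blocks within $\ell_\infty$-distance $\lambda$ of $Z$, and changing one block changes it by $O(\lambda^4)$.
By the bounded differences inequality~\cite{mcdiarmid}, it exceeds its expectation by $\rho^2|Z|$ with probability $\exp(-\Omega(\rho^4|Z|/\lambda^8))=n^{-\omega(1)}$.
\end{proof}

From now on assume (a)--(d).

\begin{lemma}[core]\label{lem:core}
Let $P$ be a rectangle of blocks with both sides longer than $\lambda$.
It has a connected set of good blocks, its \emph{core}, such that each component $D$ of the rest of $P$ lies in the box of a cluster that meets $D$.
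In particular, the core contains all clear blocks of $P$.
\end{lemma}
\begin{proof}
By (a), no sequence of touching bad blocks joins the top and bottom of $P$.
By planar duality, a path of good blocks joins its left and right sides.
Let the core be the component of this path among the good blocks of $P$.

Both $D$ and $P\setminus D$ are connected, so the adjacencies between them form a minimal cut of the block graph.
Such a cut is a cycle in the planar dual, and it passes through the outer face at most once.
The cut can therefore be listed so that consecutive adjacencies lie on a common unit square.
Hence the set $\partial D$ of their ends in $D$ is connected by touching.
Its blocks are adjacent to the core but not in it, so they are bad and belong to one cluster $K$.

The box of $K$ is narrower and shorter than $P$.
So the part of $P$ outside the box is connected and meets the core.
It avoids $\partial D$, and hence it avoids $D$.
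\end{proof}

\subsection{Roads and Sidings}
A connected set of blocks with a spanning tree has a \emph{covering cycle}, built as follows~\cite{gabriely}.
Start with the $4$-cycle of each block.
For each tree edge, replace the two facing sides by the two grid edges that join them.
Each replacement merges two cycles, so the result is one cycle through all vertices of the blocks.
It contains every side of a block that does not face a neighbor in the tree.

\paragraph{Buffers}
By (b), choose a square of four clear blocks that straddles the border of $B_i$ and $F_i$ in its middle third.
Split $F_i$ into rectangles $F_i^W$ and $F_i^E$ along the vertical midline of this square.
Take a spanning tree of the core of $B_i$ that joins the two upper blocks of the square directly.
Its covering cycle contains the lower grid edge $cc'$ between these blocks, where $c$ is west of $c'$.
Delete this edge and direct the remaining path from $c$ to $c'$.
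The vertices of this path form the buffer $\beta_i$.

\paragraph{Roads}
Take a covering cycle of the core of each of the other rectangles $P_W$, $P_E$, $P_N$, $F_i^W$, and $F_i^E$.
Join the rectangles by single arcs, called \emph{links}, in the pattern
\begin{equation}\label{eq:pattern}
P_W\to F_i^W\to B_i\to F_i^E\to P_E\quad(1\le i\le q),\qquad P_E\to P_N\to P_W .
\end{equation}
The links at $B_i$ lead to $c$ from the vertex below it, and from $c'$ to the vertex below it.
Every other link joins two clear blocks across the common border, and these exist by (b).
By Lemma~\ref{lem:core}, both ends of each link lie in cores.

Each rectangle other than the $B_i$ receives an \emph{entry}, the head of its incoming link, and an \emph{exit}, the start of its outgoing link.
For $P_W$ use the link to $F_1^W$, and for $P_E$ the link from $F_1^E$.
The entry and the exit lie in different blocks.
Direct both parts of the covering cycle from the entry to the exit.
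Let $R$ be the resulting digraph, and let $r$ be the entry of $P_W$.

Inside each rectangle, $R$ is acyclic.
A directed cycle of $R$ must therefore follow \eqref{eq:pattern}, and so it contains a whole buffer.
Within a rectangle other than a $B_i$, every arc lies on a path from the entry to the exit.
Hence every arc inside a rectangle of $Z_i$ lies on a directed cycle through $r$ that meets only the buffer $\beta_i$.
This cycle stays within six rectangles, so its length is $O(n\lambda^2)$.

\paragraph{Sidings}
Let $D$ be a component left by the core of a rectangle in $Z_i$.
Some block of $D$ is adjacent to a core block.
The side of that core block which faces $D$ is an arc $(u,w)$ of $R$, and the side opposite to it in $D$ lies on a covering cycle of $D$.
Deleting the latter side leaves a path through all vertices of $D$, from a neighbor of $u$ to a neighbor of $w$.
This path is a siding, and its lap is a cycle through $(u,w)$ and $\beta_i$ as above.
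It has at most $4\lambda^2$ vertices.
The cores contain no endpoints, so we have a road system.
It depends only on $S$ and $T$ and is found in polynomial time by graph searches.

\subsection{Adequacy}
Fix $\beta=\beta_i$ and $Z=Z_i$.
The sidings of $\beta$ are exactly those in $Z$, so (c) gives
\[
\rho|Z|/2\le\starts(\beta)\le2\rho|Z|,\qquad \ends(\beta)\le4\rho|Z|.
\]
Each of these sidings is either a single block with one endpoint, or lies in the box of a crowded cluster that meets $Z$.
They are disjoint, so together they have at most $16\rho|Z|+4W(Z)$ vertices.
By (d),
\[
|\beta|\ge|Z|/9-O(\rho)|Z|.
\]
Every shared siding is of the second kind, and a box has at most $8|K|^2$ endpoints.
Therefore
\[
\len(\beta)\le4W(Z)=O(\rho^2)|Z|,\qquad
\sum_{\sigma\subseteq Z\text{ shared}}k(\sigma)^2\le64W(Z)=O(\rho^2)|Z|.
\]

It remains to bound $\mates(\beta)$.
For $g\in T$ put $f(g)=k(\sigma(g))-1\in[0,8\lambda^2]$.
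Summing the last estimate over all zones shows that the average of $f$ on $T$ is $O(\rho)$.
Condition on the start function and on the set $T$.
The goals of the agents that start in $Z$ are then a uniform sample from $T$ without replacement, of size at most $2\rho|Z|$.
The sum of $f$ over this sample is $\mates(\beta)$, and its expectation is $O(\rho^2)|Z|$.
By Hoeffding's inequality for such samples~\cite{hoeffding}, it exceeds its expectation by $\rho^2|Z|$ with probability $\exp(-\Omega(\rho^3|Z|/\lambda^4))=n^{-\omega(1)}$.
So w.h.p.\ $\mates(\beta)=O(\rho^2)|Z|$ for all zones at once.

The left side of \eqref{eq:supply} is thus $O(\rho^2)|Z|$, and its right side is at least $\rho|Z|/2$.
The left side of \eqref{eq:load} is $O(\rho)|Z|$, and its right side is at least $|Z|/9-O(\rho)|Z|$.
Both inequalities hold when $\rho$ is at most a sufficiently small absolute constant $\rho_0$.
This completes the proof of Theorem~\ref{thm:upper}.\qed

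\end{document}
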